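# VILLE'S INEQUALITY UNDER DEPENDENCE: ANYTIME-VALID HIGHER CRITICISM FOR CORRELATED STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anytime-valid tests multiply bets that must be fair given the past, but in a correlated stream of p-values usually only the marginal laws are known. We prove maximal inequalities for products of bets that are only marginally fair. Suppose the stream has a Gaussian copula whose correlation matrix has norm at most $\kappa$, or more generally satisfies a Brascamp–Lieb inequality with constant $\kappa$. Then the $\kappa$-th root of the product obeys Doob's inequality up to a universal constant, and Ville's inequality up to a factor of order $\log(1/\alpha)$. This factor is necessary in general. For tests that reuse data, for autoregressive-type Gaussian noise and for hypercontractive Markov chains, we replace it by $e$, by factoring the wealth into martingales in different filtrations. The resulting sequential Higher Criticism is valid under unknown dependence of bounded strength, and it attains the optimal worst-case delay and detection boundary.

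## 1 INTRODUCTION

Sequential tests can be monitored continuously because of Ville's inequality: a product of conditionally fair bets reaches $1/\alpha$ with probability at most $\alpha$. Streams of p-values often fail the hypothesis. Neighbouring genes are correlated, sliding windows overlap, and trials share controls. Each p-value is uniform, but its law given the past is unknown.

The e-HC procedure [1] detects rare and weak signals by betting on the events $\{p_t\le u\}$ and aggregating over thresholds $u$. Its authors prove validity under independence, observe inflated Type I error under strong AR(1) correlation, and single out dependent streams as a problem to be solved. The inflation can be severe. At correlation $0.9$, a product of bets with nominal level $0.05$ can have true level above $0.85$ (Section 6).

At a fixed sample size there is a known remedy. If the correlation matrix has norm at most $\kappa$, the $\kappa$-th root of the product has mean at most one [6]. This process is not a supermartingale, however, so optional stopping does not apply. We determine what remains of Ville's inequality, assuming nothing about the bets beyond their means.

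Section 2 defines the dependence model and Section 3 reviews earlier work. Section 4 gives the maximal inequalities and the test, and Section 5 treats power. Section 6 works out the AR(1) case. Proofs not given in the text are in the appendix.

## 2 PROBLEM FORMULATION

**Dependence.** Fix weights $c_t\in(0,1]$. A stream $p_1,p_2,\dots$ satisfies the Brascamp–Lieb condition $\mathrm{BL}(c)$ if, for all $n$ and all measurable $g_t\ge0$,

$$\mathbb E\prod_{t\le n}g_t(p_t)^{c_t}\le\prod_{t\le n}\big(\mathbb E\,g_t(p_t)\big)^{c_t}.\tag{1}$$

Independence is the case $c_t\equiv1$. The condition is equivalent to a subadditivity of relative entropy [7]. By Jensen's inequality it is preserved when each coordinate is transformed using its own independent noise.

The main example is $p_t=\phi_t(Z_t)$, where $(Z_t)$ is Gaussian with correlation matrix $\Sigma$. By [6, Theorem 1], (1) holds whenever $\Sigma\preceq\mathrm{diag}(1/c_t)$.

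- If $\Sigma\preceq\kappa I$, for instance if $\sup_s\sum_t|\Sigma_{st}|\le\kappa$, one may take $c_t=1/\kappa$. No stationarity, invertibility or decay with the lag is needed.
- If $|\Sigma_{st}|\le C(1+|s-t|)^{\gamma-1}$ with $0<\gamma<1$, one may take $c_t=1/(Lt^\gamma)$ with $L=L(C,\gamma)$. This follows from Schur's test with the vector $(t^{-(1+\gamma)/2})_t$.

**Hypotheses.** Under $H_0$, each $p_t$ is uniform and the joint law is any law satisfying $\mathrm{BL}(c)$. The weights are known and the joint law is not. Under $H_1$ the marginals differ from uniform.

**Objective.** We seek a stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ under every null law, which is small under alternatives.

A *bet* at time $t$ is a deterministic function $f_t\ge0$ with $\mathbb Ef_t(p_t)\le1$. The *tempered wealth* of a sequence of bets is

$$W_t=\prod_{s\le t}f_s(p_s)^{c_s},\qquad W_0=1.$$

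Adaptivity will come from mixing over sequences of bets. Arbitrary predictable bets cannot be allowed: under an AR(1) null, betting the conditional density of $p_t$ given $p_{t-1}$ sends every fixed positive power of the product to infinity.

## 3 RELATED WORK

**Higher Criticism.** The detection boundary for independent sparse mixtures is due to Ingster [2], and Donoho and Jin [3] showed that Higher Criticism attains it. Hall and Jin [4; 5] treat correlated noise at a fixed sample size; rescaling the boundary by an effective sample size goes back to [4]. The sequential guarantee of [1] requires independence.

**E-values under dependence.** Averages of e-values are always valid, and products are valid when each factor is conditionally valid [8]. Products also remain e-values under negative dependence [9], and Ville's inequality extends to demi-supermartingales [10]. These results do not cover positively correlated streams, where the product has mean above one. For dependence of finite range, one can split the stream into independent or conditionally valid subsequences [11; 12]; see [13] on combining evidence across filtrations. A general Gaussian stream has no independent pair of coordinates, so such a splitting is unavailable.

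**Product and maximal inequalities.** Inequality (1) is known for Gaussian vectors [6] and for functions of overlapping sets of independent variables [14]. Both are fixed-time statements. General devices turn Bernstein-type bounds on increments into maximal inequalities [15], but a bet need not have any moment beyond the first.

Our proof of Theorem 1 borrows the fractional-integration identity behind the factorization method [16]. The step that produces the constant $e$ in Theorem 3 is the one used for geometric means of p-values [17].

**Our contributions.**

1. The fixed-time inequality (1) implies a maximal inequality over an infinite horizon, with a universal constant (Theorem 1).
2. The worst-case crossing probability under (1) has exact order $\alpha\log(1/\alpha)$ (Theorem 2).
3. Three broad classes of streams admit a martingale factorization, which gives a sharp inequality with no logarithm (Theorem 3).
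4. One adaptive test attains the optimal worst-case delay and detection boundary (Theorems 4 and 5).

## 4 ANYTIME VALIDITY UNDER DEPENDENCE

### 4.1 A SINGLE SEQUENCE OF BETS

Tempering does not restore Ville's inequality as it stands. Let $p_1=p_2$ and $c_1=c_2=1/2$. On $\{p\le1/2\}$ and its complement, let $f_1$ take the values $4/3$ and $2/3$, and let $f_2$ take the values $0$ and $2$. Then $\max(W_1,W_2)=2/\sqrt3>1$ with certainty.

The next theorem limits how far such effects can accumulate. Like Theorem 3 below, it does not require uniform marginals.

**Theorem 1** (Maximal inequality). *Assume $\mathrm{BL}(c)$. For every sequence of bets and every $\theta\in[1/2,1)$,*

$$\mathbb E\sup_{t\ge0}W_t^\theta\le\frac{330}{1-\theta}.$$

*Consequently, for all $x\ge2$,*

$$\mathbb P\Big(\sup_{t\ge0}W_t\ge e^x\Big)\le900\,x\,e^{-x}.\tag{2}$$

For test martingales the best moment bound is $1/(1-\theta)$, so only a constant is lost. We have not optimized it.

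Condition (1) is also necessary, in the following sense. If it fails on $p_1,\dots,p_n$, then by Fatou's lemma some bets have $\mathbb EW_n^\theta>1$ for $\theta$ near one. Along independent repetitions of that block, $\mathbb E\sup_tW_t^\theta=\infty$.

**Sketch of proof.** We measure time by the accumulated squared Hellinger size of the bets. Within one unit of this clock, the running maximum is bounded pathwise by an integral of tempered products of other, deterministic functions. Inequality (1) applies to each product, and the contributions of successive units decay geometrically. The full proof is in Appendix A.

The factor $x$ in (2) cannot be reduced.

**Theorem 2** (The logarithm is necessary). *There is $c_0>0$ with the following property. For every $x\ge2$ and every sufficiently large integer $\kappa$, some stream of uniform p-values satisfying $\mathrm{BL}(1/\kappa)$ and some bets have*

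$$\mathbb P\Big(\sup_tW_t\ge e^x\Big)\ge c_0\,x\,e^{-x}.$$

### 4.2 FACTORING THE WEALTH INTO MARTINGALES

The logarithm disappears in the following three classes.

**(R) Data reuse.** The data $(\xi_i)$ are independent, and $p_t$ is a function of $(\xi_i)_{i\in A_t}$ for a deterministic set $A_t$. Each index belongs to at most $\kappa$ of these sets, where $\kappa$ is an integer. Already for $\kappa=2$, every pair of p-values may be dependent.

**(G) Gaussian noise with limited predictability.** Let $a_0\ge a_1\ge\dots\ge0$ satisfy $\sum a_i^2=1$ and $\kappa=(\sum a_i)^2<\infty$. The process $(Z_t)$ is centred Gaussian with unit variances, and

$$\operatorname{Var}\mathbb E[Z_t\mid Z_1,\dots,Z_{t-j}]\le\sum_{i\ge j}a_i^2\qquad(1\le j<t).$$

This includes the moving average with coefficients $a_i$, whose correlation matrix has norm exactly $\kappa$. The bound $\rho^{2j}$, which covers AR(1) noise, gives $\kappa=(1+\rho)/(1-\rho)$.

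**(M) Hypercontractive Markov noise.** The process $(Z_t)$ is a Markov chain, $0<\rho<1$, and

$$\|\mathbb E[g(Z_t)\mid Z_{t-1}]\|_{1+1/\rho}\le\|g(Z_t)\|_{1+\rho}$$

for all $t\ge2$ and $g\ge0$. Here $\kappa=(1+\rho)/(1-\rho)$.

In (G) and (M), $p_t$ is a function of $Z_t$ and of its own independent noise variable.

**Theorem 3** (Ville's inequality with constant $e$). *Assume (R), (G) or (M), and put $c_t=1/\kappa$. Let $\pi$ be a probability measure on a measurable family of sequences of bets, and let $M_t=\int W_t^\omega\,\pi(d\omega)$. Then, for $x\ge0$ and $\alpha\in(0,1)$,*

$$\mathbb E\Big(\log\sup_tM_t-x\Big)_+\le e^{-x},\qquad\mathbb P\Big(\sup_tM_t\ge e/\alpha\Big)\le\alpha.\tag{3}$$

*Proof.* Appendix C constructs weights $v_j\ge0$ with sum one, and filtrations $\mathcal G^j$, none of which depend on the bets. For each sequence of bets it gives nonnegative $\mathcal G^j$-martingales $N^j$ with $N_0^j=1$ and

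$$W_t\le\prod_j(N_t^j)^{v_j}\quad\text{for all }t.\tag{4}$$

The mixture $\bar N^j=\int N^{j,\omega}\pi(d\omega)$ is again a $\mathcal G^j$-martingale. Hölder's inequality gives $M_t\le\prod_j(\bar N_t^j)^{v_j}$.

Put $L_j=\log\sup_t\bar N_t^j$. Ville's inequality gives $\mathbb P(L_j\ge y)\le e^{-y}$. By convexity,

$$\mathbb E\Big(\log\sup_tM_t-x\Big)_+\le\sum_jv_j\,\mathbb E(L_j-x)_+\le e^{-x}.$$

Markov's inequality with $x=\log(1/\alpha)$ gives the second claim. $\square$

The first inequality in (3) is sharp for every $x\ge0$, as Section 6 shows.

### 4.3 ADAPTIVE AGGREGATION

We mix two families of experts. An expert bets $f_t\equiv1$ while it is inactive.

**Threshold experts.** For $1\le i,j\le k$, expert $(k,i,j)$ is active for $2^k\le t<2^{k+1}$ and has prior mass $1/(2k^3(k+1))$. It bets

$$f(p)=1-v+\frac vu\,\mathbb 1\{p\le u\},\qquad u=2^{-i},\quad v=2^{-j}.$$

**Histogram experts.** Enumerate the strictly positive step densities on $[0,1]$ with rational values and breakpoints. Expert $l\ge1$ bets the $l$-th density from time $2^l$ on, and has prior mass $2^{-l-1}$.

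---

**Algorithm 1** Tempered e-HC

**Require:** p-values $(p_t)$, weights $(c_t)$, level $\alpha$

1. Set $\theta=1-1/\max\{2,\log(1/\alpha)\}$ and $b=330/((1-\theta)\alpha)$. Under (R), (G) or (M), one may set $\theta=1$ and $b=e/\alpha$ instead.
2. At time $t$, multiply the wealth $W^\omega$ of each active expert by $f_t^\omega(p_t)^{c_t}$.
3. Reject at the first time $\tau_\alpha$ at which $\sum_\omega\pi_\omega(W_t^\omega)^\theta\ge b$.

---

**Discussion.** Theorem 1 with Markov's inequality, or Theorem 3, gives $\mathbb P_{H_0}(\tau_\alpha<\infty)\le\alpha$. Only $O(\log^2t)$ experts are active at time $t$. The rule is exponential weighting by each expert's own log-wealth, whereas [1] weights by standardized counts. This change makes the statistic a mixture of deterministic sequences of bets.

## 5 POWER UNDER THE ALTERNATIVE

For a fixed alternative, the worst-case cost of dependence is exactly a factor $\kappa$ in the delay.

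**Theorem 4** (Optimal delay). *Let $c_t=1/\kappa$. Let $Q$ have density $q$ on $[0,1]$, with $D=\int q\log q\in(0,\infty)$.*

*(a) If the empirical distribution function of the stream converges almost surely to that of $Q$, then*

$$\limsup_{\alpha\downarrow0}\frac{\tau_\alpha}{\log(1/\alpha)}\le\frac\kappa D\quad\text{almost surely}.$$

*(b) Let $\kappa$ be an integer. There is a stream as in (a), satisfying $\mathrm{BL}(1/\kappa)$, with the following property. If the tests $\tau'_\alpha$ have level $\alpha$ under all Gaussian copulas with $\Sigma\preceq\kappa I$, then for every $\eta>0$,*

$$\mathbb P\big(\tau'_\alpha\le(1-\eta)\kappa\log(1/\alpha)/D\big)\to0\qquad(\alpha\downarrow0).$$

**Rare and weak signals.** For $n=2^k\le t<2^{k+1}$, let $p_t=1-\Phi(T_t)$, where

$$T_t\sim(1-n^{-\beta})N(0,1)+n^{-\beta}N\big(\sqrt{2r\log n},\,1\big),\qquad r>0.\tag{5}$$

The classical boundary [2; 3] is $\rho^*(\beta)=\beta-\frac12$ for $\frac12<\beta\le\frac34$, and $\rho^*(\beta)=(1-\sqrt{1-\beta})^2$ for $\frac34<\beta<1$.

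**Theorem 5** (Detection boundary). *Let $c_t=1/(Lt^\gamma)$ with $L\ge1$ and $0\le\gamma<1$. Put $\beta'=\beta/(1-\gamma)$ and $r'=r/(1-\gamma)$, and assume $1/2<\beta'<1$.*

*(a) If $r'>\rho^*(\beta')$, then $\mathbb E\tau_\alpha<\infty$ under every $\mathrm{BL}(c)$ law with marginals (5).*

*(b) If $r'<\rho^*(\beta')$, there is such a law against which no test has power one, among the tests with level $\alpha<1$ under all Gaussian copulas with $\Sigma\preceq\mathrm{diag}(1/c_t)$.*

Part (a) includes independent sparse signals added to correlated Gaussian noise. The case $\gamma=0$ says that bounded dependence does not move the boundary. For $\gamma>0$, the least favourable alternative in (b) has signals that cluster along with the noise.

## 6 THE AR(1) STREAM

Let $p_t=1-\Phi(Z_t)$, where $Z$ is a stationary Gaussian AR(1) process with unit variance and correlation $\rho\in[0,1)$. Put $\kappa=(1+\rho)/(1-\rho)$.

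**Sharpness.** Let $\Pi_t$ be the untempered product of the bets $\exp(\lambda Z_t-\lambda^2/2)$. The long-run variance of $Z$ is $\kappa$. By the invariance principle, as $\lambda\to0$ the process $s\mapsto\log\Pi_{\lfloor s/\lambda^2\rfloor}$ converges in law on compact intervals to $\sqrt\kappa B_s-s/2$, with $B$ a Brownian motion. The supremum of this limit is exponential with mean $\kappa$. Hence

$$\liminf_{\lambda\to0}\mathbb P\Big(\sup_t\Pi_t>e^y\Big)\ge e^{-y/\kappa}.$$

So the usual threshold $1/\alpha$ can have Type I error as large as $\alpha^{1/\kappa}$ in the limit. For $\alpha=0.05$ this is $0.368$ at $\rho=0.5$ and $0.854$ at $\rho=0.9$.

Theorem 3 shows that the threshold $(e/\alpha)^\kappa$ is valid for all bets. The display shows that no threshold below $(1/\alpha)^\kappa$ is. By Fatou's lemma, the first bound in (3) is attained as $\lambda\to0$.

**Confidence sequences.** Fix $u$ and put $\Delta_t=\sum_{s\le t}(\mathbb 1\{p_s\le u\}-\mathbb P(p_s\le u))$. By Hoeffding's lemma, $\exp(\lambda(\Delta_t-\Delta_{t-1})-\lambda^2/8)$ is a bet. Mix over $\lambda\sim N(0,4)$ in Theorem 3. With probability at least $1-\alpha$,

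$$|\Delta_t|\le\sqrt{\frac{\kappa(t+\kappa)}2\,\log\Big(\frac e\alpha\sqrt{1+t/\kappa}\Big)}\quad\text{for all }t.$$

This is a confidence sequence for the expected proportion of significant p-values. It holds throughout (R), (G) and (M), with or without signals.

## 7 CONCLUSION AND FUTURE WORK

If all tempered products of marginal bets are valid at fixed times, then they are valid at all times, at a logarithmic cost whose order is exact. For data reuse and for autoregressive-type noise, the cost is at most a factor $e$.

Two limitations remain. The test needs an upper bound on the strength of the dependence. Also, the stream in Theorem 2 is not Gaussian, and we do not know whether the factor $x$ in (2) can be removed for every Gaussian stream with $\Sigma\preceq\kappa I$.

# APPENDIX

## A PROOF OF THE MAXIMAL INEQUALITY (THEOREM 1)

Put $K=3\sqrt3/(2\pi)\in(1/2,1)$. For $y\ne u$ and $z\ge-1$, define

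$$G_y(u,z)=1+\frac{2Kz\,\mathbb 1\{u<y\}}{|y-u|^{1/3}}+\frac{5z^2}{|y-u|^{2/3}}.$$

Since $G_y\ge1-K^2/5>0$, its logarithm is bounded below. This justifies the exchanges of integrals that follow.

**Lemma 6** (Majorizing a step). *For distinct $u,v\in[0,1]$ and $z\ge-1$,*

$$I:=\int_0^1\log G_{v-s^3}(u,z)\,ds\ \ge\ \begin{cases}2\log(1+z),&u<v,\\0,&u>v.\end{cases}$$

*Proof.* If $u>v$, the integrand is nonnegative. Let $u<v$ and $\delta=(v-u)^{1/3}$. With $y=v-s^3$ we have $y-u=\delta^3-s^3$, so $|y-u|^{1/3}\le\max(\delta,s)\le1$.

Let $\xi$ be uniform on $[0,1]$ and $\zeta=K(1-\xi^3)^{-1/3}$. Then $\zeta\ge K$, and beta integrals give

$$\mathbb E\zeta=\tfrac K3B(\tfrac13,\tfrac23)=1,\qquad\mathbb E\zeta^2=\tfrac{K^2}3B(\tfrac13,\tfrac13)=1.208\ldots<\tfrac54.$$

In the first three cases we show $I\ge2z$, which suffices.

*Case $z\le0$.* For $a\le0$ we have $e^{2a}\le1+2a+2a^2$. Since $2K^2<5$,

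$$I\ge2z\int_0^\delta K(\delta^3-s^3)^{-1/3}ds=2z\,\mathbb E\zeta=2z.$$

*Case $0<z\le\delta$.* Put $r=z/\delta\le1$. Discard the nonnegative contribution of $s>\delta$ and substitute $s=\delta\xi$. This gives $I\ge\delta\,\mathbb E\log Y$, where $Y=1+2r\zeta+5r^2$.

The variable $Y$ has mean $\bar Y=1+2r+5r^2$ and variance at most $r^2$. Also $Y^2\ge\bar Y$, because $\zeta\ge1/2$. A second-order Taylor expansion of the logarithm at $\bar Y$ therefore gives

$$\mathbb E\log Y\ge\log\bar Y-\frac{r^2}{2\bar Y}\ge\log\big(1+2r+\tfrac92r^2\big)\ge2r.$$

The last step uses $e^{2r}\le1+2r+(e^2-3)r^2$ on $[0,1]$.

*Case $\delta<z\le1/2$.* The integrand is nonnegative. It is at least $\log6$ for $s\le z$, and at least $\log(9/4)$ for $z<s\le2z$. Thus $I\ge z\log13.5\ge2z$.

*Case $z>1/2$.* Here $G_y\ge1+5z^2\ge(1+z)^2$ for every $s$. $\square$

**Step 1: the Hellinger clock.** By monotone convergence it suffices to treat a finite horizon $n$. Put $z_t=\sqrt{f_t(p_t)}-1$ and $h_t=\mathbb Ez_t^2$. Delete the indices with $h_t=0$, whose bets equal one almost surely. From $\mathbb Ef_t\le1$ we get $\mathbb Ez_t\le-h_t/2$. The weighted arithmetic–geometric mean inequality gives $f^\theta\le(2\theta-1)f+(2-2\theta)\sqrt f$, so

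$$\mathbb E(1+z_t)^{2\theta}\le1-(1-\theta)h_t.\tag{6}$$

Let $H_t=24\sum_{s\le t}c_sh_s$. On $(H_{t-1},H_t]$, set $z(u)=z_t$ and $m(du)=du/(24h_t)$. This interval has $m$-mass $c_t$. Beyond $H_n$, set $z=0$ and $m=0$. Then $W_t=e^{S(H_t)}$, where

$$S(v)=\int_0^v2\log(1+z(u))\,m(du)\in[-\infty,\infty).$$

For every deterministic function $G\ge0$,

$$\mathbb E\exp\int\log G(u,z(u))\,m(du)\le\exp\int\big(\mathbb EG(u,z(u))-1\big)\,m(du).\tag{7}$$

Indeed, by Jensen's inequality the $t$-th interval contributes a factor at most $\bar G_t(z_t)^{c_t}$, where $\bar G_t$ is the average of $G(u,\cdot)$ over that interval. Now apply (1) and $a\le e^{a-1}$.

**Step 2: a pathwise bound on each unit interval.** For an integer $0\le j<H_n$, put

$$T_j(y)=\int_j^{j+1}\log G_y(u-j,z(u))\,m(du),\qquad R_j=\frac{e^2}3\int_{-1}^1e^{T_j(y)}dy.$$

Let $v\in[0,1]$. We use Lemma 6, then Jensen's inequality with $\int_0^1\log(3s^2)\,ds=\log3-2$:

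$$\exp\int_j^{j+v}2\log(1+z)\,dm\le\exp\int_0^1T_j(v-s^3)\,ds\le\frac{e^2}3\int_0^1e^{T_j(v-s^3)}\,3s^2\,ds\le R_j.$$

Taking $v=0$ shows $R_j\ge1$, so $R_j^\theta\le R_j$. Therefore

$$\sup_{0\le v\le1}e^{\theta S(j+v)}\le e^{\theta S(j)}R_j.$$

**Step 3: expectations.** Apply (7) with $G=(1+z)^{2\theta}$ on $[0,j]$, with $G=G_y(u-j,z)$ on $(j,j+1]$, and with $G=1$ afterwards. By (6) and $\mathbb Ez_t\le0$,

$$\log\mathbb Ee^{\theta S(j)+T_j(y)}\le-\frac{(1-\theta)j}{24}+\frac5{24}\int_0^1|y-u|^{-2/3}du\le-\frac{(1-\theta)j}{24}+1.$$

Here the integral is at most $6\cdot2^{-1/3}<4.8$. Integrating over $y$ and summing over $j$ gives

$$\mathbb E\max_{t\le n}W_t^\theta\le\frac{2e^3}3\Big(1+\frac{24}{1-\theta}\Big)\le\frac{330}{1-\theta}.$$

Markov's inequality with $\theta=1-1/x$ gives (2), since $330e<900$. $\square$

## B PROOF THAT THE LOGARITHM IS NECESSARY (THEOREM 2)

The stream has two parts. The joint law of the first part is tuned to the future gain on the second part, while its marginals stay fixed.

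We use a theorem of Ahlswede and Gács [18]. Let $(J,Y)$ be finite-valued, and put

$$s^*=\sup_{Q_J\ne P_J}\frac{D(Q_Y\|P_Y)}{D(Q_J\|P_J)},$$

where $D$ is relative entropy and $Q_Y$ is the image of $Q_J$ under $P_{Y|J}$. If $s>s^*$, then for all sufficiently large $a$, the inequality $\|\mathbb E[g(Y)\mid J]\|_a\le\|g(Y)\|_{sa}$ holds for all $g$.

**Step 1: many couplings with one marginal.** Let $m\ge2$ be even. Put $\mu(i)=e^{-i}/m$ for $m<i\le2m$, and give the remaining mass to $0$.

Fix an integer $k\in[m/2,m]$. Let $\nu$ be uniform on $\{m+1,\dots,m+k\}$, with mean $y_k=m+(k+1)/2$. On its support, $R=d\nu/d\mu$ lies in $[e^m,2e^{2m}]$. Also $D(\nu\|\mu)\le y_k+\log2$.

Put $w=w_k=e^{-3y_k-14}$ and let $J\sim\mathrm{Bernoulli}(w)$. Let $Y$ have law $\nu$ given $J=1$, and law $(\mu-w\nu)/(1-w)$ given $J=0$. The latter is a probability measure because $wR\le1$. Then $Y\sim\mu$ for every $k$.

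We claim that $s^*<1/3$. If $J$ is instead $\mathrm{Bernoulli}(q)$, then $Y$ has law $\mu_q=\mu+\lambda(\nu-\mu)$, with $\lambda=(q-w)/(1-w)$. Write $d(q\|w)$ for binary relative entropy, and put $q_0=e^{-2m}/100>w$.

For $q\le q_0$, the chi-square bound gives $D(\mu_q\|\mu)\le4e^{2m}(q-w)^2$. Also $d(q\|w)\ge(q-w)^2/(2q_0)$. The ratio is therefore at most $0.08$.

For $q>q_0$, we have $\mu_q\le\mu+q\nu$, so

$$D(\mu_q\|\mu)\le\int\log(1+qR)\,d(\mu+q\nu)\le q\big[1+D(\nu\|\mu)+\log(q+e^{-m})\big].$$

Since $(q+e^{-m})^3\le800q$, it follows that $3D(\mu_q\|\mu)\le q(3y_k+\log q+12)$. On the other hand,

$$d(q\|w)\ge q\log(q/w)-q=q(3y_k+\log q+13).$$

Thus $3D(\mu_q\|\mu)\le d(q\|w)-q_0$. As $d(\cdot\|w)$ is bounded, the claim follows.

Let $Y_1,\dots,Y_{3\kappa}$ be conditionally independent copies of $Y$ given $J$. For all large $\kappa$, simultaneously for the finitely many $k$, Hölder's inequality and [18] give

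$$\mathbb E\prod_{s\le3\kappa}g_s(Y_s)^{1/\kappa}\le\prod_s\big\|\mathbb E[g_s(Y)^{1/\kappa}\mid J]\big\|_{3\kappa}\le\prod_s\Big(\int g_s\,d\mu\Big)^{1/\kappa}.\tag{8}$$

**Step 2: the stream.** Let $B_1,\dots,B_{m/2}$ be independent $\mathrm{Bernoulli}(e^{-3/2})$ variables, and let $N$ be the length of their initial run of ones. Given all the $B_j$, draw $J$ and the $Y_s$ as in Step 1, with $k=m-N$. The stream lists $Y_1,\dots,Y_{3\kappa}$, and then each $B_j$ repeated $\kappa$ times.

Condition on the $B_j$ and apply (8), whose right side does not depend on $k$. Then apply Hölder's inequality within each repeated block. This proves $\mathrm{BL}(1/\kappa)$.

Independent randomized probability transforms turn the entries into uniform p-values from which the entries can be recovered. Continue the stream with independent uniforms.

**Step 3: the bets.** Bet $e^{Y_s}\mathbb 1\{Y_s\ne0\}$ on the first part and $e^{3/2}B_j$ on the second. All these bets have mean one.

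Given $N=j$ and $J=1$, the law of large numbers shows that $\kappa^{-1}\sum_sY_s\ge3y_{m-j}-3/2$ with probability at least $1/2$, for large $\kappa$. On that event,

$$\log W_{(3+j)\kappa}\ge3y_{m-j}-\tfrac32+\tfrac32j=\tfrac92m.$$

Since $\mathbb P(N=j)\ge\frac12e^{-3j/2}$,

$$\mathbb P\Big(\sup_tW_t\ge e^{9m/2}\Big)\ge\frac14\sum_{j=0}^{m/2}e^{-3j/2}\,w_{m-j}\ge\frac m8\,e^{-9m/2-16}.$$

Take the least even $m$ with $9m/2\ge x$. $\square$

## C PROOF OF THE FACTORIZATION (4)

Throughout, $0/0=1$. Whenever a denominator below vanishes, so does its numerator, almost surely.

**Case (R).** Let $n_t(i)$ be the number of $s\le t$ with $i\in A_s$. Define

$$\mathcal G_t^j=\sigma\big(\xi_i:n_t(i)\ge j\big),\qquad G_{t,j}=\mathbb E\big[f_t(p_t)\ \big|\ \xi_i:i\in A_t,\ n_t(i)\ge j\big].$$

Then $G_{t,1}=f_t(p_t)$ and $G_{t,\kappa+1}=\mathbb Ef_t(p_t)\le1$, and $G_{t,j}$ is $\mathcal G_t^j$-measurable.

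For $i\in A_t$, the condition $n_{t-1}(i)\ge j$ is equivalent to $n_t(i)\ge j+1$. By independence,

$$\mathbb E[G_{t,j}\mid\mathcal G_{t-1}^j]=G_{t,j+1}.$$

Hence $N_t^j=\prod_{s\le t}G_{s,j}/G_{s,j+1}$ is a $\mathcal G^j$-martingale. Telescoping over $j=1,\dots,\kappa$ gives (4) with $v_j=1/\kappa$.

**Cases (G) and (M).** In (M), put $a_j=\sqrt{1-\rho^2}\,\rho^j$. In both cases let $a=\sum a_j=\sqrt\kappa$ and $v_j=a_j/a$. When $a_j>0$, put $b_j=1/(aa_j)$. The $b_j$ are nondecreasing, and $b_0\le1$ because $aa_0\ge\sum a_j^2=1$.

Let $\mathcal F_t$ be generated by the $Z_s$ and the noise variables up to time $t$, and let it be trivial for $t\le0$. In (M), set $J_t=t$. In (G), let $J_t\le t$ be the first $j$ with $\mathbb E[Z_t\mid\mathcal F_{t-j}]=0$; then $a_j>0$ for $j<J_t$. Define

$$G_{t,0}=f_t(p_t),\qquad G_{t,j+1}=\mathbb E\big[G_{t,j}^{\,b_j}\mid\mathcal F_{t-j-1}\big]^{1/b_j}\quad(0\le j<J_t).$$

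We show below that these variables are finite and that $G_{t,J_t}\le1$. Granting this,

$$N_t^j=\prod_{s\le t:\ J_s>j}\big(G_{s,j}/G_{s,j+1}\big)^{b_j}$$

is a martingale for $\mathcal G_t^j=\mathcal F_{t-j}$. Since $v_jb_j=1/\kappa$, telescoping gives (4).

Fix $t$, and write $G_j=G_{t,j}$ and $J=J_t$. Replacing $G_0$ by $\mathbb E[G_0^{b_0}\mid Z_t]^{1/b_0}$ leaves $G_1$ unchanged. It does not increase the mean, because $b_0\le1$. So for the remaining estimate we may assume that $G_0$ is a function of $Z_t$.

It suffices to find exponents $q_j>0$ such that

$$q_0\le1,\qquad q_{J-1}\ge b_{J-1},\qquad\|G_{j+1}\|_{q_{j+1}}\le\|G_j\|_{q_j}\quad(j<J-1).\tag{9}$$

Indeed, $G_J$ is the constant $\|G_{J-1}\|_{b_{J-1}}$, which (9) bounds by $\|G_0\|_1\le1$.

*In (M)*, $G_j$ is a function of $Z_{t-j}$. Take $q_j=\rho^{-j}$. Then $q_j/b_j=1+\rho$ and $q_{j+1}/b_j=1+1/\rho$. The hypothesis applied to $G_j^{b_j}$ gives (9).

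*In (G)*, put $Y_j=\mathbb E[Z_t\mid\mathcal F_{t-j}]$ and $V_j=\operatorname{Var}Y_j$. The difference $Y_j-Y_{j+1}$ is independent of $\mathcal F_{t-j-1}$. By induction, $G_j$ is a function of $Y_j$. Take

$$q_j=\frac1{V_j}\sum_{i=j}^{J-1}(V_i-V_{i+1})\,b_i\ \ge\ b_j.$$

Nelson's inequality [19] states that jointly Gaussian $Y,Y'$ with correlation $\varrho$ satisfy

$$\|\mathbb E[g(Y)\mid Y']\|_s\le\|g(Y)\|_{1+\varrho^2(s-1)}\qquad(s\ge1).$$

Apply it to $G_j^{b_j}$, with $\varrho^2=V_{j+1}/V_j$ and $s=q_{j+1}/b_j\ge1$. Since $q_j=(1-\varrho^2)b_j+\varrho^2q_{j+1}$, this gives the norm inequalities in (9). Finally, summation by parts and the hypothesis give

$$q_0=b_0+\sum_{j=1}^{J-1}(b_j-b_{j-1})V_j\le\sum_{i:\,a_i>0}a_i^2b_i=1.\qquad\square$$

## D PROOFS OF THE POWER RESULTS

**Proof of Theorem 4.** (a) The relative entropies of the dyadic histograms of $Q$ increase to $D$. So for each $D'\in(0,D)$, some histogram expert $f$ has $\int\log f\,dQ>D'$. Almost surely, its wealth satisfies $\log W_t\ge tD'/\kappa$ for all large $t$. As $\alpha\downarrow0$, we have $\theta\to1$ and $\log b\sim\log(1/\alpha)$. The limit superior is therefore at most $\kappa/D'$. Let $D'\uparrow D$.

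(b) Repeat each term of an i.i.d. sequence $\kappa$ times. With uniform terms, this is a Gaussian copula with $\Sigma\preceq\kappa I$. With terms from $Q$, it is a stream as in (a), and it satisfies $\mathrm{BL}(1/\kappa)$ by Hölder's inequality.

Assume $\eta<1$. Let $\Lambda_m$ be the likelihood ratio of the first $m=\lceil(1-\eta)\log(1/\alpha)/D\rceil$ blocks, and put $y=(1-\eta/2)\log(1/\alpha)$. A change of measure gives

$$\mathbb P(\tau'_\alpha\le\kappa m)\le\alpha e^y+\mathbb P(\log\Lambda_m>y).$$

Both terms tend to zero, the second by the law of large numbers. $\square$

**Proof of Theorem 5.** On the epoch $n=2^k\le t<2n$, put $N=n^{1-\gamma}$. The mixture in (5) then has proportion $N^{-\beta'}$ and mean $\sqrt{2r'\log N}$.

(a) Put $q=\min(4r',1)$ and $d=\beta'+(\sqrt q-\sqrt{r'})_+^2$. We claim that $d<1$ and $2d-q<1$.

- If $r'\le1/4$, the hypothesis gives $\beta'<r'+1/2$. So $d=\beta'+r'<1$ and $2d-q=2\beta'-2r'<1$.
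- If $r'>1/4$, then $q=1$ and $r'>(1-\sqrt{1-\beta'})^2$. So $d<1$, and hence $2d-q<1$.

Choose a dyadic $u\in[N^{-q},2N^{-q}]$. Let $F$ be the distribution function of $p_t$ on this epoch. Gaussian tail estimates give $F(u)-u=N^{-d+o(1)}$. Let $v$ be the largest power of $1/2$ not exceeding this quantity. For large $k$, the pair $(u,v)$ defines a threshold expert $f$.

Using $(\sqrt{1+x}-1)^2\ge\min(x,x^2)/6$ for $x\ge0$, and integrating over $[0,u]$,

$$h:=\int(\sqrt f-1)^2\ge\tfrac1{24}\min(v,v^2/u).$$

By the claim, $H:=h\sum_{n\le t<2n}c_t\ge N^\eta$ for some $\eta>0$ and all large $k$.

We have $F(u)\ge\int_0^uf$, and $f^{-1/2}$ takes the smaller of its two values on $[0,u]$. Hence

$$\mathbb Ef(p_t)^{-1/2}\le\int\sqrt f=1-h/2.$$

Apply (1) under the alternative. The expert's final wealth $W$ satisfies $\mathbb EW^{-1/2}\le e^{-H/2}$, so $\mathbb P(\log W\le H/2)\le e^{-H/4}$. Rejection is guaranteed once $\theta\log W\ge\log(2bk^3(k+1))$. For large $k$, therefore,

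$$\mathbb P(\tau_\alpha\ge2^{k+1})\le\exp(-N^\eta/4),$$

which gives $\mathbb E\tau_\alpha<\infty$.

(b) Split each epoch into blocks whose length is the largest power of two not exceeding $n^\gamma$. There are at most $2N$ blocks in the epoch. Let $T_t$ be constant on each block and independent across blocks.

With standard normal marginals, this is a null law with $\Sigma\preceq\mathrm{diag}(1/c_t)$. With marginals (5), it satisfies $\mathrm{BL}(c)$ by Hölder's inequality.

Write $1+\Delta$ for the likelihood ratio of one block. For $\lambda\in[1,2]$,

$$\mathbb E_{H_0}\big(\sqrt{1+\Delta}-1\big)^2\le\mathbb E_{H_0}|\Delta|^\lambda\le2N^{-\lambda\beta'+\lambda(\lambda-1)r'}.$$

Take $\lambda=\min\{2,(1-\sqrt{1-\beta'})^{-1}\}$, for which $\lambda\beta'-1=\lambda(\lambda-1)\rho^*(\beta')$. The squared Hellinger distances of the blocks in one epoch then sum to at most

$$4N^{-\lambda(\lambda-1)(\rho^*(\beta')-r')},$$

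and this is summable over $k$.

By Kakutani's theorem, the two laws of the stream are equivalent. The event $\{\tau=\infty\}$ has null probability at least $1-\alpha>0$, so it has positive probability under the alternative. $\square$
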